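# An exact speed limit for Monte Carlo sampling through Radial Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radial updates can decorrelate the radius of a Markov chain in a number of steps that does not grow with the dimension $d$. We determine how much of this efficiency can be extended to all observables by better substitutions, step distributions and central points. Take any probability density on $\mathbb R^d$, $d\ge3$, and any mixture of radial and additive updates whose centres and directions are drawn independently of the current configuration. If each update uses a symmetric additive kernel or is a positive operator, such as a heat bath, then some bounded observable has integrated autocorrelation time $\tau_{\rm int}\ge d/2$. No moments or smoothness are assumed. Heat baths on full lines through the centre attain this bound when the target is a multivariate Cauchy distribution and the centres are drawn from the target. No other positive density or law of the centres attains it. Since a substitution turns any density into a Cauchy density, $d/2$ is the exact optimum for every target. The limit can fail on curved spaces: for $d\ge4$ we construct a radial Riemannian manifold and a target for which two radial heat baths give $\tau_{\rm int}\le\frac32+\varepsilon$ for every observable.

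## 1 Introduction

A convergence proof for a Markov chain Monte Carlo (MCMC) algorithm usually leaves many design choices open. Before effort is spent on optimising them, it is worth knowing what the best possible choice would achieve.

Radial updates are a case in point. Kennedy and Yu [2] introduced them to obtain convergence of the hybrid Monte Carlo (HMC) algorithm on non-compact spaces, and they have since been used to remove ergodicity problems in lattice simulations [3]. Ostmeyer [1] developed them into a general method: choose a central point, substitute $r=f(z)$ for the distance from it, and update $z$ with a symmetric additive kernel. For polynomial potentials he estimates an integrated autocorrelation time $\tau_{\rm int}\approx2.3$ for the radius, independently of the dimension $d$. The only general limitation in Ref. [1] is that one such step reduces the expected potential by at most a factor of two. This does not depend on $d$ either.

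The central point is arbitrary, and an angle seen from one centre is changed by a radial update about another. One may therefore hope that several centres, combined with a good substitution, make all observables as fast as the radius. Algorithms with many centres are in wide use, notably the snooker algorithm [4] and the stretch move [5, 6]. Additive updates belong to the same family, as radial updates about a centre at infinity.

We obtain three main results, for $d\ge3$ and for centres drawn independently of the current configuration. First, Theorem 1 shows for every target density that $\tau_{\rm int}\ge d/2$ for some observable, provided that each update is positive or generated by a symmetric additive kernel. With detailed balance alone the bound is $(d-1)/4$. Second, Theorem 2 shows that $d/2$ is attained if updates may pass through their centre. By Theorem 3, the only positive densities that attain it are the Cauchy densities. Third, Theorem 6 shows that no bound growing with $d$ holds on the general radial Riemannian manifolds of Ref. [1].

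Earlier limits with an explicit dependence on $d$ concern special targets. For the random walk Metropolis algorithm these include products [7], smooth strongly log-concave densities [8] and normal scale mixtures [9]. The scaling of the stretch move has been derived for Gaussians [10]. Closest in generality is the work of Fill and Janson [11], who prove that linear observables have positive autocorrelation at unit lag under random walk Metropolis–Hastings updates whenever the target has finite variance. Guarantees in the opposite direction, for additive heat baths on convex bodies, can be found in Ref. [12]. We know of no earlier bound that covers finite centres and arbitrary targets.

Our main tool is the isotropic position of Tyler [13] and Forster [14]. We apply it in homogeneous coordinates, a device familiar from robust estimation [15]. The bounds do not apply to algorithms that choose directions or curves depending on the configuration, such as the HMC or polar slice sampling. The latter can have a spectral gap independent of $d$ [16].

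Section 2 explains the idea and the optimal update informally. Definitions, theorems and the central proofs follow in Section 3, and Section 4 concludes. The remaining proofs are given in two appendices.

## 2 The algorithm

### 2.1 Basic idea

Suppose first that all updates are additive heat baths and that the target has unit covariance matrix. The total variance of $x$ is $d$, and a move along one direction refreshes at most one unit of it. The usual test with linear observables thus bounds the spectral gap by $1/d$.

This argument breaks down for radial updates. Their targets often have no moments. Moreover, for a symmetric target a single heat bath on the lines through the origin decorrelates all linear observables at once. In fact, we will see that the gap can exceed $1/d$.

The remedy is to regard $x\in\mathbb R^d$ as the line spanned by $\hat x=(x,1)\in\mathbb R^{d+1}$. Finite and infinite centres then play the same role. A linear map $A$ can always be chosen so that the unit vector $u=A\hat x/|A\hat x|$ has the same second moment $1/(d+1)$ in every direction. A centre becomes a pair of poles $\pm c$ on the sphere, and a radial update moves $u$ along a great circle through them. Wherever these poles are, most of the probability lies at latitudes of order $d^{-1/2}$. Hence every radial update makes small steps on average, and the entries of $uu^T$ are slow.

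The best case is a uniform distribution on the sphere. In $\mathbb R^d$ this is the Cauchy density

$$p_*(x)\propto(1+|x|^2)^{-(d+1)/2}. \tag{1}$$

Algorithm 1 is the corresponding heat bath. It serves as a benchmark rather than a practical recipe, since anyone who knows the substitution leading to $p_*$ can sample directly.

> **Algorithm 1:** Optimal radial update for $p_*$, see Theorem 2.
> **Input:** configuration $x\in\mathbb R^d$.
> 1. Draw a uniform unit vector $c\in\mathbb R^{d+1}$. The centre $(c_1,\dots,c_d)/c_{d+1}$ then has density $p_*$.
> 2. Let $w$ be the unit vector along $\hat x-(\hat x\cdot c)c$.
> 3. Draw $\xi\sim\mathcal N(0,1)$ and $\zeta\sim\chi^2_d$, and set $v=\xi c+\sqrt\zeta\,w$.
>
> **Output:** $(v_1,\dots,v_d)/v_{d+1}$.

### 2.2 Applications and examples

The bound $\tau_{\rm int}\ge d/2$ covers every random mixture of the following updates:

- the two algorithms of Ref. [1], with any substitution, symmetric step distribution and centre;
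- random walk Metropolis updates with any symmetric step distribution;
- hit-and-run, single-site heat baths and radial heat baths.

The target is arbitrary, so the bound survives any change of variables made beforehand, for instance by a normalising flow.

Repeating the radial update about the origin does not remove the limit. In $d=100$ dimensions, $T$ random walk Metropolis steps with normal increments yield at most $1+T/50$ effective samples of some angular observable. This holds for every potential and any number of radial updates in between (Theorem 5). Similarly, $T$ stretch moves with $N$ walkers yield at most $N+\frac{10T}{3(d+1)}$ effective samples of some observable (Corollary 3.9).

## 3 Formal derivation

Section 3.1 derives the lower bound and Section 3.2 treats the case of equality. Section 3.3 examines what happens when radial updates are free, when the order of the updates is prescribed, and when the space is curved.

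Throughout, $d\ge3$ and $p$ is a probability density on $\mathbb R^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(p)$. Single bars denote the Euclidean or Frobenius norm. For matrix-valued observables, quadratic expressions are summed over the entries.

### 3.1 Radial updates and the lower bound

**Definition 3.1** (Spectral gap). A Markov kernel $P$ in detailed balance with $p$ is a self-adjoint contraction of $L^2(p)$. Set

$$\mathcal E_P(F)=\langle F,(1-P)F\rangle,\qquad \operatorname{gap}(P)=\inf_{\operatorname{Var}F>0}\frac{\mathcal E_P(F)}{\operatorname{Var}F}.$$

*Remark.* As in Ref. [1], $\tau_{\rm int}(F)=\frac12+\sum_{t\ge1}C_F(t)$, where $C_F$ is the normalised autocorrelation function. We use Abel summation if necessary. The spectral theorem and Jensen's inequality give

$$\tau_{\rm int}(F)\ge\frac{\operatorname{Var}F}{\mathcal E_P(F)}-\frac12,\qquad \tau_{\max}:=\sup_F\tau_{\rm int}(F)=\frac1{\operatorname{gap}(P)}-\frac12. \tag{2}$$

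**Definition 3.2** (Generalised radial update). Let $C\subset\mathbb R^{d+1}$ be a linear subspace of dimension $k$, where $1\le k\le d$. The *leaf* through $x$ is

$$\{y\in\mathbb R^d:\hat y\in C+\mathbb R\hat x\}.$$

A *radial update about $C$*, or *with $k$ centres*, is a Markov kernel in detailed balance with $p$ that moves every $x$ within its leaf. The *heat bath* $\Pi_C$ is the conditional expectation given the leaf. Unless stated otherwise, $k=1$.

*Remark.* For $C=\mathbb R(x_0,1)$ the leaves are the lines through the finite centre $x_0$. The updates of Ref. [1] stay on one ray of such a line, whereas we also allow them to pass through $x_0$. For $C=\mathbb R(h,0)$ the centre is at infinity and the leaves are the lines parallel to $h$. For $k>1$ the update may use the whole $k$-plane through $x$ and $k$ centres.

**Definition 3.3** (Plain update). A radial update $K$ is *positive* if $K\ge0$ as an operator. An update with one centre is *balanced* if it stays on the ray from the centre through $x$ and, from every $x$, moves in each of the two directions with probability at most $\frac12$. For a centre at infinity the ray is the whole line. An update is *plain* if it is positive or balanced.

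*Remark.* Heat baths are positive. A symmetric additive kernel in a monotonically substituted variable, followed by an accept/reject step, is balanced. The substitution and the kernel may vary from ray to ray. What plainness excludes is overrelaxation.

**Definition 3.4** (Random-centre scheme). A *random-centre scheme* is a measurable mixture $P=\int K_j\,\varpi(\mathrm dj)$ of radial updates $K_j$ about subspaces $C_j$. The probability measure $\varpi$ does not depend on the current configuration.

*Remark.* Both $\varpi$ and the $K_j$ may be designed with full knowledge of $p$. A random walk Metropolis update with symmetric increments is a scheme of balanced updates, as one sees by conditioning on the line spanned by the increment.

We now construct the slow observables. Let $B:\mathbb R^{d+1}\to\mathbb R^n$ be linear and surjective. Usually $B$ is the identity and $n=d+1$. In Section 3.3 we also use $B\hat x=x$ and $n=d$.

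**Lemma 3.5** (Isotropic position [13, 14]). There is an invertible $n\times n$ matrix $G$ such that, with $A=GB$, the unit vector $u=A\hat x/|A\hat x|$ satisfies $\mathbb E_p[uu^T]=I/n$.

A short proof is included in Appendix A. We fix such an $A$ and define

$$Q=uu^T-\frac In,\qquad\text{so that}\qquad \mathbb E_pQ=0,\quad\|Q\|^2=1-\frac1n. \tag{3}$$

Every entry of $Q$ is bounded. It has positive variance because $u$ has a density on the sphere.

**Lemma 3.6** (Slow observables). Let $K$ be a radial update about $C$, and suppose that $k:=\dim AC\le n-1$.

(a) If $K\ge-\kappa$ with $\kappa\in[0,1]$, then

$$\mathcal E_K(Q)\le(1+\kappa)\frac{k(2n-k-1)}{n(n-1)}\|Q\|^2.$$

(b) If $K$ is balanced and $n\ge4$, then $\mathcal E_K(Q)<\frac2n\|Q\|^2$.

*Remark.* The same $Q$ works for all centres. The comparison with the heat bath in (a) is standard, see Ref. [17]. Part (b) uses that at most half of the proposals go in a given direction, which is also the source of the factor of two in Ref. [1].

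*Proof.* If $k=0$, then $Q$ is constant on leaves up to null sets, so $\mathcal E_K(Q)=0$. Let $k\ge1$.

(a) The update conserves the leaf almost surely, so $K\Pi_C=\Pi_C$. Taking adjoints gives $\Pi_CK=\Pi_C$. Hence

$$1-K=(1-\Pi_C)(1-K)(1-\Pi_C)\le(1+\kappa)(1-\Pi_C), \tag{4}$$

and it suffices to treat the heat bath. With $M=\Pi_C(uu^T)$ we have $\mathcal E_{\Pi_C}(Q)=1-\mathbb E|M|^2$.

Let $u_\parallel$ be the orthogonal projection of $u$ onto $AC$. Let $w$ be the unit vector along $u-u_\parallel$, which is defined almost surely. The matrix $ww^T$ is a function of the leaf. Put $s=\Pi_C|u_\parallel|^2$. The compression of $M$ to the $k$-dimensional space $AC$ has trace $s$, and $w^TMw=1-s$. Therefore

$$|M|^2\ge\frac{s^2}k+(1-s)^2. \tag{5}$$

Isotropy gives $\mathbb Es=k/n$. Jensen's inequality now yields

$$\mathcal E_{\Pi_C}(Q)\le1-\frac k{n^2}-\Big(1-\frac kn\Big)^2=\frac{k(2n-k-1)}{n^2}. \tag{6}$$

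Dividing by $\|Q\|^2$ proves (a).

(b) Let the unit vector $c$ span $AC$. Along a ray, $A\hat x$ is a positive multiple of $v+tc$, where $v$ is fixed and $t$ is strictly monotone in the position. For a centre at infinity this is immediate. For $x=x_0+r\theta$ it follows from $A\hat x/r=A(\theta,0)+A\hat x_0/r$. Thus, on almost every ray,

$$u=c\sin\phi+w\cos\phi,\qquad\phi\in(-\tfrac\pi2,\tfrac\pi2), \tag{7}$$

with $w$ fixed and the latitude $\phi$ strictly monotone.

Let $\phi,\phi'$ be the latitudes before and after a stationary update. Detailed balance makes this pair exchangeable, so

$$\mathcal E_K(Q)=\tfrac12\mathbb E|uu^T-u'u'^T|^2=2\,\mathbb E\big[\sin^2(\phi'-\phi);\ \phi<\phi'\big].$$

Set $\psi(\phi)=(1-\frac2n)\sin^2\phi+\frac1{n^2}$. We claim that for $\phi<\phi'$

$$\sin^2(\phi'-\phi)\le2\psi(\phi')\mathbf 1_{\phi'>0}+2\psi(\phi)\mathbf 1_{\phi<0}. \tag{8}$$

If $\phi\ge0$, the left side is at most $\sin^2\phi'$, which is less than $2\psi(\phi')$ because $n\ge4$. The case $\phi'\le0$ is symmetric. If $\phi<0<\phi'$, put $S=\frac12(1-|\cos(\phi'-\phi)|)$. Then

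$$\sin^2(\phi'-\phi)=4S(1-S)\le4\Big(1-\frac2n\Big)S+\frac4{n^2},$$

$$2S\le1-\cos(\phi'-\phi)\cos(\phi'+\phi)=\sin^2\phi+\sin^2\phi'.$$

This proves (8). Equality requires $S=1/n$ and $\phi'=-\phi$, which confines $\phi$ to a finite set and has probability zero.

If the update almost surely stays put, (b) is trivial. Otherwise (8), exchangeability and the balance condition give

$$\mathcal E_K(Q)<4\,\mathbb E[\psi(\phi);\ \phi>0,\ \phi'<\phi]+4\,\mathbb E[\psi(\phi);\ \phi<0,\ \phi'>\phi]\le2\,\mathbb E\psi(\phi).$$

Since $\mathbb E\sin^2\phi=1/n$, the right side equals $\frac2n(1-\frac1n)$. ∎

**Theorem 1** (Speed limit). Let $p$ be any probability density on $\mathbb R^d$, $d\ge3$, and let $P$ be a random-centre scheme.

(a) If all updates have one centre and are plain, then $\operatorname{gap}(P)\le\frac2{d+1}$. Some entry of $Q$ has $\tau_{\rm int}\ge\frac d2$.

(b) If all updates have one centre, then $\operatorname{gap}(P)\le\frac4{d+1}$. Some entry of $Q$ has $\tau_{\rm int}\ge\frac{d-1}4$.

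(c) If all updates have $k$ centres and are positive, then $\operatorname{gap}(P)\le\frac{k(2d+1-k)}{d(d+1)}$.

*Proof.* Apply Lemma 3.6 with $n=d+1$, taking $\kappa=0$ for positive updates and $\kappa=1$ in (b). Averaging over $\varpi$ gives $\mathcal E_P(Q)\le\delta\|Q\|^2$, where $\delta$ is the claimed bound on the gap. At least one entry $F$ of $Q$ then satisfies $\mathcal E_P(F)\le\delta\operatorname{Var}F$. Now use (2). ∎

### 3.2 The optimal update

**Theorem 2** (Cauchy target and centres). Let $d\ge3$ and $p=p_*$ as in (1), and draw the centres independently from $p_*$.

(a) The heat bath with $k$ centres has gap exactly $\frac{k(2d+1-k)}{d(d+1)}$. In particular, Algorithm 1 has gap $\frac2{d+1}$ and $\tau_{\max}=\frac d2$.

(b) There is a scheme of overrelaxed updates with one centre whose gap is $\frac4{d+3}$.

*Proof.* Under $p_*$ the vector $u=\hat x/|\hat x|$ is uniform on a hemisphere of $S^{n-1}$, where $n=d+1$. We identify $L^2(p_*)$ with the even functions on the sphere. The centre $c$ is uniform as well. The following computation for $k=1$ is valid for every $n\ge3$.

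Put $\mu=(n-2)/2$. In the coordinates (7), $\phi$ has density proportional to $\cos^{2\mu}\phi$ and is independent of the uniform unit vector $w\perp c$. The heat bath replaces $\phi$ by an independent copy $\phi'$, which is what Algorithm 1 does.

After averaging over $c$, the update commutes with rotations. It therefore acts on the spherical harmonics of degree $2\ell$ as a scalar. By the addition theorem this scalar is

$$\lambda_\ell=\mathbb E\,G_{2\ell}\big(\cos(\phi-\phi')\big), \tag{9}$$

where $G_m=C^\mu_m/C^\mu_m(1)$ is the normalised Gegenbauer polynomial. We use the classical expansion [18, §4.9]

$$G_m(\cos\theta)=\sum_{j=0}^m\binom mj\frac{(\mu)_j(\mu)_{m-j}}{(2\mu)_m}\cos\big((m-2j)\theta\big),$$

with $(\mu)_j$ the rising factorial. It shows that $G_{2\ell}(\cos\theta)=\sum_{m=0}^\ell a_{\ell m}\cos2m\theta$ with $a_{\ell m}\ge0$ and $\sum_ma_{\ell m}=1$. It also gives

$$a_{10}=\frac{n-2}{2(n-1)},\qquad\frac{a_{\ell+1,0}}{a_{\ell0}}=\frac{2\ell+1}{2\ell+2}\cdot\frac{2\mu+2\ell}{2\mu+2\ell+1}<1.$$

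Let $b_m=\mathbb E\cos2m\phi$. Integrating the derivative of $\cos^{2\mu+1}\phi\,\sin((2m+1)\phi)$ over $(-\frac\pi2,\frac\pi2)$ yields

$$b_{m+1}=\frac{\mu-m}{\mu+m+1}\,b_m.$$

Thus $b_1=1-2/n$, and $|b_m|$ is non-increasing. Since $\phi$ and $\phi'$ are independent and symmetric, we obtain for all $\ell\ge1$

$$\lambda_\ell=\sum_ma_{\ell m}b_m^2\le a_{\ell0}+(1-a_{\ell0})b_1^2\le a_{10}+(1-a_{10})b_1^2=1-\frac2n.$$

Equality holds for $\ell=1$. This proves (a) for $k=1$. Equivalently, every centred even function $F$ satisfies

$$\mathbb E_c\|\Pi_cF\|^2\le\Big(1-\frac2n\Big)\|F\|^2. \tag{10}$$

This also holds for $n=2$, where $\Pi_cF=0$.

For general $k$, the span $C$ of the centres $c_1,\dots,c_k$ is uniformly distributed, and $\Pi_C=\Pi_C\Pi_{c_1}$. The function $\Pi_{c_1}F$ is a centred even function of $w$ on the unit sphere of $c_1^\perp$. On such functions $\Pi_C$ acts as the heat bath about the uniform $(k-1)$-dimensional subspace $C\cap c_1^\perp$. Iterating (10) gives

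$$\mathbb E_C\|\Pi_CF\|^2\le\prod_{j=0}^{k-1}\Big(1-\frac2{n-j}\Big)\|F\|^2=\frac{(n-k)(n-k-1)}{n(n-1)}\|F\|^2.$$

The resulting lower bound on the gap equals the upper bound in Theorem 1(c).

For (b) use the reflection $\phi'=-\phi$, which is a measure-preserving involution of each leaf. Now (9) gives $\lambda_\ell=\sum_ma_{\ell m}b_{2m}$. Since $n\ge4$, we have $b_2=\frac{(n-2)(n-4)}{n(n+2)}\ge0$. The same estimate shows $\lambda_\ell\le\lambda_1$ for $\ell\ge1$. The gap is $(1-a_{10})(1-b_2)=\frac4{n+2}$. ∎

By a *global substitution* we mean a measurable change of variables on $\mathbb R^d$, invertible up to null sets, after which the target still has a density. It is the same for all updates of a scheme.

**Corollary 3.7** (Exact optimum). For every density on $\mathbb R^d$, $d\ge3$, the minimum of $\tau_{\max}$ over all global substitutions and all random-centre schemes of plain one-centre updates is $d/2$.

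*Proof.* Theorem 1 applies to the substituted density. The Rosenblatt transformation [19], given by the successive conditional distribution functions, maps any density to the uniform density on the cube and is invertible up to null sets. Composing it with the inverse transformation for $p_*$ leads to Theorem 2. ∎

*Remark.* For a rotation-invariant target it suffices to substitute the radius, by matching its quantiles to those of $p_*$. The optimal global substitution thus produces heavy tails, while the substitution along a ray in Ref. [1] serves to remove them. The next theorem shows that this is forced.

**Theorem 3** (Uniqueness). Let $d\ge3$ and $p>0$ almost everywhere. Suppose that a random-centre scheme of plain one-centre updates has gap $\frac2{d+1}$. Then

$$p(x)\propto\big(1+(x-m)^T\Lambda(x-m)\big)^{-(d+1)/2}$$

for some $m\in\mathbb R^d$ and some positive definite $\Lambda$. Moreover, the centre is almost surely finite and has density $p$.

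### 3.3 Generalisations and their limits

A radial update about the origin is often cheap, and Ref. [1] allows it to be repeated many times per cycle. Even if it costs nothing, the limit barely moves.

**Theorem 4** (Free radial updates). Let $d\ge4$. Let $R$ be any radial update about the origin, or a power of one, and let $P_0$ be a random-centre scheme of plain one-centre updates. Then, for every density $p$,

$$\operatorname{gap}(RP_0R)\le\frac2d.$$

The value $2/d$ is approached by rotation-invariant targets, with $R$ the heat bath on the lines through the origin and $P_0$ the additive heat bath in a uniformly random direction.

In practice, updates are often applied in a fixed order, and the resulting chain violates detailed balance. Consider a run $x^{(0)},x^{(1)},\dots$ with $x^{(0)}\sim p$ and a finite average $\bar F=\sum_ta_tF(x^{(t)})$, where the weights are fixed and $\sum_ta_t=1$. We measure its efficiency by the effective sample size

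$$N_{\rm eff}=\operatorname{Var}F/\operatorname{Var}\bar F.$$

**Theorem 5** (Arbitrary order). Let $d\ge3$. Apply any fixed sequence $P_1,\dots,P_T$ of random-centre schemes of plain one-centre updates, with $P_t\ge0$ for all $t$. Then there is a bounded non-constant observable such that, for all weights,

$$N_{\rm eff}\le1+\frac{2T}{d+1}.$$

If $d\ge4$ and any finite number of arbitrary radial updates about the origin are inserted into the sequence, the same holds with the bound $1+2T/d$.

The condition $P_t\ge0$ holds for heat baths. By the next lemma it also holds for the default choices of Ref. [1]. Part (a) is due to Baxendale [20].

**Lemma 3.8** (Lower spectral bounds).

(a) Metropolis updates with centred normal increments, in a substituted radius or in $\mathbb R^d$, are positive operators.

(b) The stretch move about a fixed centre $x_0$ satisfies $K\ge-\frac14$. This move proposes $x_0+Z(x-x_0)$, where $Z$ has density proportional to $Z^{-1/2}$ on $[1/a,a]$ for some $a>1$, and applies the Metropolis–Hastings rule.

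**Corollary 3.9** (Ensemble sampler). Let $d\ge3$, and start $N$ walkers independently from any density $p$. Perform $T$ stretch moves, visiting the walkers in any fixed order. In each move the centre is another walker, whose index is drawn afresh and independently of the positions. Then there is a bounded non-constant observable on $\mathbb R^d$ such that every weighted time average of its ensemble mean has

$$N_{\rm eff}\le N+\frac{10\,T}{3(d+1)}.$$

Finally, Ref. [1] defines radial updates on *radial Riemannian manifolds*, that is, complete manifolds with global polar coordinates about a central point. Theorem 1 carries over to hyperbolic space, because its geodesics are straight lines in the Klein model. It does not carry over to general metrics.

**Theorem 6** (No speed limit on curved spaces). For every $d\ge4$ and $\varepsilon>0$ there are a complete smooth Riemannian metric on $\mathbb R^d$, two points $x_\pm$ and a smooth compactly supported density with the following properties.

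(a) The metric is Euclidean outside a compact set, and its volume is Lebesgue measure. Both $x_-$ and $x_+$ are central points with global polar coordinates.

(b) The equal mixture of the two heat baths along the geodesic rays from $x_-$ and $x_+$ has $\tau_{\max}\le\frac32+\varepsilon$.

*Remark.* Theorem 6 concerns autocorrelations in equilibrium. Its metric oscillates rapidly, and we make no claim about the cost of following its geodesics. The example shows that Theorem 1 depends on the geometry of straight lines. The fact that each update is one-dimensional is not enough.

## 4 Conclusion

We have determined the best autocorrelation time available to random mixtures of plain radial and additive updates on $\mathbb R^d$, $d\ge3$, with centres independent of the configuration. After optimising the substitution, the centres and the updates, the slowest observable has $\tau_{\rm int}=d/2$ for every target (Corollary 3.7). Among positive densities, only a Cauchy target with centres drawn from that target reaches this value (Theorem 3). Overrelaxation, free updates about the origin and a fixed order of positive updates change the lower bound by at most a constant factor.

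A small autocorrelation time of the radius therefore says little about the other observables, and angular observables should be monitored as well. To do better than linear scaling in $d$, one has to leave the classes studied here. Possible routes include moves that depend on the configuration, as in the HMC, and curved paths, as in Theorem 6.

Two constants remain open. With overrelaxation the optimal $\tau_{\max}$ lies between $(d-1)/4$ and $(d+1)/4$. If plain updates may not pass through a finite centre, it lies between $d/2$ and $d-\frac12$. The upper value is that of the random single-site heat bath after substituting to a product density.

## References

[1] J. Ostmeyer, *Exponential speed up in Monte Carlo sampling through Radial Updates*, arXiv:2411.18218.

[2] A. D. Kennedy and X. Yu, work on the convergence of the HMC on Riemannian manifolds, cited as Ref. [2] in [1].

[3] F. Temmen et al., *Fully ergodic simulations using radial updates*, arXiv:2504.01575.

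[4] W. R. Gilks, G. O. Roberts and E. I. George, *Adaptive direction sampling*, The Statistician **43**, 179 (1994).

[5] J. Goodman and J. Weare, *Ensemble samplers with affine invariance*, Commun. Appl. Math. Comput. Sci. **5**, 65 (2010).

[6] D. Foreman-Mackey, D. W. Hogg, D. Lang and J. Goodman, *emcee: The MCMC Hammer*, Publ. Astron. Soc. Pac. **125**, 306 (2013).

[7] G. O. Roberts, A. Gelman and W. R. Gilks, *Weak convergence and optimal scaling of random walk Metropolis algorithms*, Ann. Appl. Probab. **7**, 110 (1997).

[8] C. Andrieu, A. Lee, S. Power and A. Q. Wang, *Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles*, arXiv:2211.08959.

[9] K. Kamatani, *Rate optimality of Random walk Metropolis algorithm in high-dimension with heavy-tailed target distribution*, arXiv:1406.5392.

[10] Y. Chen, *New affine invariant ensemble samplers and their dimensional scaling*, arXiv:2505.02987.

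[11] J. A. Fill and S. Janson, *Positive autocorrelation at unit lag for stationary random walk Metropolis-Hastings in $\mathbb R^d$*, arXiv:2601.19323.

[12] Y. Kook and S. S. Vempala, *Spectral Gaps of Hit-and-Run and Coordinate Hit-and-Run*, arXiv:2608.16878.

[13] D. E. Tyler, *A distribution-free M-estimator of multivariate scatter*, Ann. Statist. **15**, 234 (1987).

[14] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. Syst. Sci. **65**, 612 (2002).

[15] J. T. Kent and D. E. Tyler, *Redescending M-estimates of multivariate location and scatter*, Ann. Statist. **19**, 2102 (1991).

[16] D. Rudolf and P. Schär, *Dimension-independent spectral gap of polar slice sampling*, arXiv:2305.03685.

[17] D. Rudolf and M. Ullrich, *Comparison of hit-and-run, slice sampler and random walk Metropolis*, J. Appl. Probab. **55**, 1186 (2018).

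[18] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975).

[19] M. Rosenblatt, *Remarks on a multivariate transformation*, Ann. Math. Statist. **23**, 470 (1952).

[20] P. H. Baxendale, *Renewal theory and computable convergence rates for geometrically ergodic Markov chains*, Ann. Appl. Probab. **15**, 700 (2005).

[21] P. E. Greenwood, I. W. McKeague and W. Wefelmeyer, *Information bounds for Gibbs samplers*, Ann. Statist. **26**, 2128 (1998).

[22] G. A. Margulis, Monatsh. Math. **90**, 233 (1980); D. Sullivan, Bull. Amer. Math. Soc. **4**, 121 (1981); V. G. Drinfeld, Funct. Anal. Appl. **18**, 245 (1984). See also P. Sarnak, *Some Applications of Modular Forms* (Cambridge University Press, 1990), Chapter 2.

## A Collection of proofs

*Proof: Isotropic position, Lemma 3.5.* The unit vector $y=B\hat x/|B\hat x|$ lies in any given proper subspace with probability zero. Consider the continuous function $\Phi(G)=\mathbb E\ln|Gy|$ on the matrices of determinant one.

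Suppose that $\|G_j\|_{\rm op}\to\infty$. After passing to a subsequence, $G_j/\|G_j\|_{\rm op}\to G_\infty\ne0$. The ratio $\ln|G_jy|/\ln\|G_j\|_{\rm op}$ lies in $[-(n-1),1]$ and tends to one whenever $G_\infty y\ne0$. Dominated convergence gives $\Phi(G_j)\to\infty$. Hence $\Phi$ has a minimiser $G$.

Differentiating $\Phi(\mathrm e^{tH}G)$ at $t=0$ gives $\mathbb E[u^THu]=0$ for every traceless symmetric $H$. Thus $\mathbb E[uu^T]$ is a multiple of the identity, and its trace is one. ∎

For unit vectors $y\ne\pm e$, let $w_e(y)$ be the unit vector along $y-(y\cdot e)e$. The proof of Theorem 3 rests on the following characterisation.

**Lemma A.1** (Isotropy from every viewpoint). Let $n\ge3$, and let $\sigma$ be a probability measure on $S^{n-1}$ that is invariant under $y\mapsto-y$. Suppose that

$$\int w_e(y)w_e(y)^T\,\sigma(\mathrm dy)=\frac{I-ee^T}{n-1} \tag{11}$$

for almost every $e$ with respect to the uniform measure. Then $\sigma$ is uniform.

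*Proof.* Let $Y$ be a spherical harmonic of even degree $m\ge2$. Let $H_Y(e)$ be the traceless part of its Hessian on the sphere, a quadratic form on $e^\perp$. Define

$$(\mathcal TY)(y)=\int H_Y(e)[w_e(y)]\,\mathrm de,$$

where $\mathrm de$ is the uniform probability measure. The integrand is bounded, so (11) and Fubini's theorem give $\int\mathcal TY\,\mathrm d\sigma=0$.

The map $\mathcal T$ commutes with rotations. By Schur's lemma, $\mathcal TY=t_mY$ for a constant $t_m$. To compute it, take $Y(e)=G_m(t)$ with $t=e\cdot y$, so that $Y(y)=1$. The Hessian of this function is

$$(1-t^2)G_m''(t)\,w_e(y)w_e(y)^T-tG_m'(t)\,I_{e^\perp}.$$

The Gegenbauer equation reads $(1-t^2)G_m''=(n-1)tG_m'-m(m+n-2)G_m$, and $G_m$ has mean zero. Therefore

$$t_m=\frac{n-2}{n-1}\int(1-t^2)G_m''(t)\,\mathrm de=(n-2)\int tG_m'(t)\,\mathrm de.$$

The identity $(C^\mu_{j+1}-C^\mu_{j-1})'=2(j+\mu)C^\mu_j$ [18, §4.7] shows that $G_m'$ is a combination of $C_1^\mu,C_3^\mu,\dots,C^\mu_{m-1}$ with strictly positive coefficients. Since $C_1^\mu(t)=2\mu t$, orthogonality gives $t_m>0$.

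Hence $\int Y\,\mathrm d\sigma=0$ for all non-constant even harmonics. The odd ones integrate to zero by symmetry, so $\sigma$ is uniform. ∎

*Proof: Uniqueness, Theorem 3.* Take $n=d+1$. The assumed gap implies $\mathcal E_P(Q)\ge\frac2n\|Q\|^2$. By Lemma 3.6, almost every $K_j$ therefore satisfies $\mathcal E_{K_j}(Q)=\frac2n\|Q\|^2$. Part (b) of that lemma is strict, so almost every $K_j$ is positive.

By (4), the scheme $\bar P=\int\Pi_{C_j}\varpi(\mathrm dj)$ has gap at least $2/n$, and almost every $\Pi_{C_j}$ gives equality in (6). The operator $1-\frac2n-\bar P$ is non-negative on centred functions, and its quadratic form vanishes on $Q$. Consequently,

$$\bar PQ=\Big(1-\frac2n\Big)Q. \tag{12}$$

Let $\sigma$ be the law of $u$, and let $\nu$ be the law of a unit vector $c$ spanning $AC_j$, both with a random sign. Since $p>0$, the measure $\sigma$ has the same null sets as the uniform measure.

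For $k=1$ the matrix $M$ is supported on the span of $c$ and $w=w_c(u)$. Equality in (5) forces $c^TMw=0$. Equality in Jensen's inequality forces $s=1/n$. Thus, for $\nu$-almost every $c$,

$$\Pi_c(uu^T)=\frac1ncc^T+\Big(1-\frac1n\Big)ww^T. \tag{13}$$

Put $v=w_u(c)$. Both $cc^T+ww^T$ and $uu^T+vv^T$ are the orthogonal projection onto the span of $c$ and $u$. Use this to eliminate $ww^T$ from (13), integrate over $c$, and compare with (12). With $\Sigma=\int cc^T\nu(\mathrm dc)$, the result is

$$\Big(1-\frac1n\Big)\int vv^T\,\nu(\mathrm dc)=\Big(1-\frac2n\Big)\Sigma-\frac1nuu^T+\frac2{n^2}I \tag{14}$$

for almost every $u$. Multiplying by $u$ on both sides and using $v\perp u$ gives $u^T\Sigma u=1/n$. Hence $\Sigma=I/n$. Equation (14) now reduces to (11) for the measure $\nu$, so $\nu$ is uniform.

Next, integrate (13) over $u$. This gives (11) for the measure $\sigma$ and $\nu$-almost every $e=c$. Since $\nu$ is uniform, Lemma A.1 shows that $\sigma$ is uniform too.

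It follows that both $\mathbb R\hat x$ and $C_j$ are distributed like the span of $A^{-1}g$, where $g$ is a standard normal vector. Almost surely this line contains a point $(x,1)$, and $x$ has density proportional to

$$\int_{\mathbb R}|t|^d\,\mathrm e^{-t^2|A\hat x|^2/2}\,\mathrm dt\propto|A\hat x|^{-(d+1)}.$$

Completing the square in $|A\hat x|^2$ gives the stated form. ∎

*Proof: Free radial updates, Theorem 4.* Construct $Q$ with $B\hat x=x$ and $n=d\ge4$. It is constant on the lines through the origin, so $RQ=Q$. Lemma 3.6 gives

$$\mathcal E_{RP_0R}(Q)=\mathcal E_{P_0}(Q)\le\frac2d\|Q\|^2,$$

which proves the bound.

For sharpness, let $u=x/|x|$ be uniform and let $\ln|x|=L\xi$, with $\xi$ standard normal and independent of $u$. The heat bath $R$ projects onto the even functions of $u$. The operator $RP_0R$ vanishes on their orthogonal complement. On the even harmonics it has the eigenvalues (9) with $n=d$, where $\phi$ and $\phi'$ are now the latitudes before and after an additive heat bath in direction $c$.

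This heat bath conserves $w$ and $\eta=\ln(|x|\cos\phi)=L\xi+\ln\cos\phi$. Given $\eta$, the latitudes $\phi$ and $\phi'$ are independent and identically distributed. As $L\to\infty$, the total variation distance between the laws of $(\phi,\eta)$ and $(\phi,L\xi)$ tends to zero, by dominated convergence. Hence the conditional law of $\phi$ given $\eta$ approaches its marginal in mean total variation. The law of $(\phi,\phi')$ therefore converges in total variation to the product law.

Since $|G_{2\ell}|\le1$, the eigenvalues converge uniformly in $\ell$ to those in the proof of Theorem 2(a). The gap tends to $2/d$. ∎

The next lemma is a finite-time bound in the spirit of the information bounds for Gibbs samplers in Ref. [21].

**Lemma A.2** (Variance of an average). Let $P_1,\dots,P_T$ satisfy detailed balance with respect to a common distribution, and start the chain in that distribution. Let $F\neq0$ be centred and $\kappa\in[0,1)$. Suppose that each $t$ satisfies $P_t\ge-\kappa$ or $P_tF=F$. Then, for all weights with $\sum_{t=0}^Ta_t=1$,

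$$\frac{\|F\|^2}{\operatorname{Var}\bar F}\le1+\frac1{1-\kappa}\sum_{t=1}^T\frac{\mathcal E_{P_t}(F)}{\|F\|^2}.$$

*Proof.* Define the centred functions $g_T=a_TF$ and $g_{t-1}=a_{t-1}F+P_tg_t$. Telescoping gives

$$\bar F=g_0(x^{(0)})+\sum_{t=1}^T\big[g_t(x^{(t)})-(P_tg_t)(x^{(t-1)})\big],\qquad F=g_0+\sum_{t=1}^T(1-P_t)g_t.$$

The brackets are martingale differences. Let $\sum'$ run over those $t$ with $P_tF\ne F$. For these, $1-P_t^2\ge(1-\kappa)(1-P_t)$. Hence

$$\operatorname{Var}\bar F=\|g_0\|^2+\sum_t\langle g_t,(1-P_t^2)g_t\rangle\ge\|g_0\|^2+(1-\kappa){\sum}'\mathcal E_{P_t}(g_t).$$

Take the scalar product of the second telescoping identity with $F$. The Cauchy–Schwarz inequality yields

$$\|F\|^4=\Big(\langle F,g_0\rangle+{\sum}'\langle F,(1-P_t)g_t\rangle\Big)^2\le\Big(\|F\|^2+\frac1{1-\kappa}{\sum}'\mathcal E_{P_t}(F)\Big)\operatorname{Var}\bar F.\qquad∎$$

*Proof: Arbitrary order, Theorem 5.* By Lemma 3.6, $\sum_t\mathcal E_{P_t}(Q)\le\frac{2T}n\|Q\|^2$. Some entry $F$ of $Q$ satisfies the same inequality. Lemma A.2 with $\kappa=0$ gives $N_{\rm eff}\le1+2T/n$. For the first claim take $n=d+1$. For the second take $B\hat x=x$ and $n=d$, so that the inserted updates leave $F$ unchanged. ∎

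*Proof: Lower spectral bounds, Lemma 3.8.* Let $q(z)$ be the target density on one ray in the substituted variable. Suppose that the increment $\gamma$ has density $\mathrm e^{b\gamma}\rho(\gamma)$, where $\rho$ is even and integrable. The stationary flow of accepted moves from $z$ to $z'$ has density

$$\rho(z'-z)\,\mathrm e^{b(z+z')}\min\big(q(z)\mathrm e^{-2bz},\,q(z')\mathrm e^{-2bz'}\big).$$

For $s>0$ put $F_s(z)=F(z)\mathrm e^{bz}\mathbf 1\{q(z)\mathrm e^{-2bz}>s\}$. Then $\int_0^\infty\!\int F_s^2\,\mathrm dz\,\mathrm ds=\int F^2q\,\mathrm dz$. Rejections contribute a non-negative term to $\langle F,KF\rangle$. By Plancherel's theorem,

$$\langle F,KF\rangle\ge\int_0^\infty\!\mathrm ds\iint F_s(z)\rho(z'-z)F_s(z')\,\mathrm dz\,\mathrm dz'\ge\Big(\inf_\omega\hat\rho(\omega)\Big)\|F\|^2,$$

where $\hat\rho(\omega)=\int\rho(\gamma)\cos(\omega\gamma)\,\mathrm d\gamma$. The inequality is preserved by averaging over rays.

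For normal increments, $b=0$ and $\hat\rho\ge0$. The same argument applies with $z\in\mathbb R^d$. This proves (a).

For the stretch move take $z=\ln|x-x_0|$, $b=\frac12$ and $L=\ln a$. Then $\rho=\mathbf 1_{[-L,L]}/(4\sinh\frac L2)$, and

$$\hat\rho(\omega)=\frac{L/2}{\sinh(L/2)}\cdot\frac{\sin\omega L}{\omega L}\ge-\frac14.\qquad∎$$

*Proof: Ensemble sampler, Corollary 3.9.* The ensemble has stationary density $p^{\otimes N}$. Given the other walkers and the index of the centre, a move is a radial update of one walker about a fixed point. By Lemma 3.8, each move is therefore a self-adjoint operator $P_t\ge-\frac14$ on $L^2(p^{\otimes N})$.

Let $Q_N=\frac1N\sum_iQ(x_i)$, with $n=d+1$. Then $\|Q_N\|^2=\|Q\|^2/N$, and Lemma 3.6(a) gives

$$\mathcal E_{P_t}(Q_N)\le\frac1{N^2}\cdot\frac54\cdot\frac2n\|Q\|^2=\frac5{2nN}\|Q_N\|^2.$$

Sum over $t$ and choose an entry $F$ of $Q$ whose ensemble mean satisfies the summed inequality. Lemma A.2 with $\kappa=\frac14$ shows that every weighted time average $\bar F$ of this ensemble mean obeys

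$$\frac{\operatorname{Var}_pF}{N\operatorname{Var}\bar F}\le1+\frac{10\,T}{3nN}.$$

Multiplying by $N$ proves the claim. ∎

## B Proof of fast decorrelation on curved spaces

In Euclidean space, two radial updates cannot change the direction perpendicular to the axis through their centres. We twist the metric so that geodesics rotate this direction. The construction uses one published result.

**Proposition B.1** (Margulis, Sullivan and Drinfeld [22]). For every $m\ge3$ there are finitely many rotations $O_1,\dots,O_M\in SO(m)$ such that the operator

$$(\mathcal SF)(\omega)=\frac1M\sum_{j=1}^MF(O_j^{-1}\omega)$$

has norm less than one on the centred functions in $L^2(S^{m-1})$.

Replacing the list by all products of a fixed large length makes this norm as small as desired.

*Proof: No speed limit on curved spaces, Theorem 6.* Write $x=(a,b\omega)$ with $a\in\mathbb R$, $b\ge0$ and $\omega\in S^{d-2}$. Let $x_\pm=(\pm1,0)$. Denote by $\alpha$ and $\beta$ the angles of the triangle $(x_-,x_+,x)$ at $x_-$ and $x_+$, respectively. They are smooth coordinates on the half-plane $b>0$, with range $\{\alpha,\beta>0,\ \alpha+\beta<\pi\}$.

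*The metric.* Let $U(\alpha,\beta)\in SO(d-1)$ be smooth and equal to the identity outside a compact subset of the open half-plane. Define

$$\mathrm ds^2=\mathrm da^2+\mathrm db^2+b^2\big|\mathrm d\omega+U^{-1}(\partial_\alpha U)\,\omega\,\mathrm d\alpha\big|^2. \tag{15}$$

The matrix $U^{-1}\partial_\alpha U$ is antisymmetric, so the added vector is tangent to the sphere. The metric is Euclidean near the axis and outside a compact set. It is therefore smooth and complete on $\mathbb R^d$. On each tangent space it differs from the Euclidean metric by a shear of determinant one, so the volume is unchanged.

A curve is at least as long as its projection to the $(a,b)$ half-plane. Equality holds exactly when the last term of (15) vanishes along it. This condition is a linear differential equation for $\omega$, which can be solved along every straight segment from $x_\pm$. Hence the distances from $x_\pm$ are the Euclidean ones, and each point is joined to $x_\pm$ by a unique shortest geodesic.

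On a geodesic from $x_-$, the angle $\alpha$ is constant, and hence so is $\omega$. On a geodesic from $x_+$, the angle $\beta$ is constant, and hence so is $\omega'=U\omega$. The angular coordinates about the two points are thus $(\alpha,\omega)$ and $(\beta,\omega')$. They are global because $(a,b\omega)\mapsto(a,bU\omega)$ is a diffeomorphism of $\mathbb R^d$. This proves (a).

*The twist and the target.* Fix $\eta\in(0,1)$ and an integer $N\ge2/\eta^2$. Since $d-1\ge3$, we can choose $O_1,\dots,O_M\in SO(d-1)$ with $\|\mathcal S\|^2\le\eta^2/2$ on centred functions.

In $(0,\frac\pi2)$ choose $N$ disjoint closed intervals $I_1,\dots,I_N$ for $\alpha$. Also choose $M^N$ disjoint closed intervals $J_{\mathbf j}\subset(0,\frac\pi2)$ for $\beta$, indexed by $\mathbf j=(j_1,\dots,j_N)\in\{1,\dots,M\}^N$. Set

$$U=O_{j_i}\quad\text{on }I_i\times J_{\mathbf j}.$$

Every rotation is the exponential of an antisymmetric matrix. Multiplying these matrices by bump functions with disjoint supports extends $U$ smoothly, as required above.

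Under the target, let $\alpha$, $\beta$ and $\omega$ be independent. Take $\omega$ uniform. Give $\alpha$ a smooth density with mass $1/N$ in each $I_i$, and give $\beta$ a smooth density with mass $M^{-N}$ in each $J_{\mathbf j}$. This defines a smooth compactly supported density on $\mathbb R^d$. The indices $j_1,\dots,j_N$ determined by $\beta$ are independent and uniform. Moreover, $\omega'$ is uniform and independent of $(\alpha,\beta)$.

*The gap.* The two heat baths $\Pi_-$ and $\Pi_+$ are the conditional expectations given $(\alpha,\omega)$ and $(\beta,\omega')$. Let $F(\alpha,\omega)$ be centred. Let $F_i(\omega)$ be its conditional average over $\alpha\in I_i$, with the spherical mean subtracted. The subtracted means add up to zero, so

$$\Pi_+F=\frac1N\sum_{i=1}^NF_i(O_{j_i}^{-1}\omega'),\qquad\frac1N\sum_i\|F_i\|^2\le\|F\|^2.$$

Independence of the $j_i$ gives

$$\|\Pi_+F\|^2=\frac1{N^2}\Big(\sum_i\|F_i\|^2+\sum_{i\ne i'}\langle\mathcal SF_i,\mathcal SF_{i'}\rangle\Big)\le\Big(\frac1N+\frac{\eta^2}2\Big)\|F\|^2\le\eta^2\|F\|^2.$$

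Consequently, centred functions $F_\pm$ in the ranges of $\Pi_\pm$ satisfy

$$\|F_++F_-\|^2\le(1+\eta)\big(\|F_+\|^2+\|F_-\|^2\big).$$

The adjoint of the map $(F_+,F_-)\mapsto F_++F_-$ is $H\mapsto(\Pi_+H,\Pi_-H)$, and it has the same norm. Thus $\Pi_++\Pi_-\le1+\eta$ on centred functions, and

$$\operatorname{gap}\Big(\frac{\Pi_++\Pi_-}2\Big)\ge\frac{1-\eta}2.$$

By (2), $\tau_{\max}\le\frac2{1-\eta}-\frac12$. Taking $\eta$ small enough proves (b). ∎
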